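# PAC Learning with Hidden-Partition Classification Noise: Two Regions and a Vanishing Noise Rate Defeat Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider PAC learning when the rate of classification noise varies over the example space. Decatur showed that every class learnable by statistical queries tolerates a constant number of regions with different noise rates, provided the regions are known. If the regions are hidden, the only general guarantee is the one that also holds against adversarial errors: some inverse-polynomial rate is harmless. We show that this guarantee is optimal, up to its exponent, for algorithms based on statistics.

We construct a class over $N$ attributes that is efficiently learnable by statistical queries under every distribution. We then corrupt the labels in a single hidden region at any rate $N^{-o(1)}$. No polynomial number of queries of inverse-polynomial tolerance can now predict noticeably better than a coin, even if the noise rate and the distribution are known. The lower bound is unconditional. It rests on a new fact about bounded independence: for some $c>0$, parity on $n$ bits is a product of two Boolean functions, each fooled by $n^{1-c}$-wise independence.

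## 1 Introduction

In Valiant's PAC model [20], a learner must approximate an unknown concept from random labelled examples. Angluin and Laird [1] allowed each label to be flipped independently with a fixed probability. Kearns [14] showed that this noise can be tolerated by any algorithm that uses its data only through *statistical queries* (SQ).

Decatur [8] asked how much of Kearns's theorem survives when the noise is not uniform. In his *constant-partition classification noise* (CPCN) model, each of a constant number of regions has its own rate. He proved that every SQ learnable class remains learnable if the partition is known, or is one of polynomially many candidates. Ralaivola, Denis and Magnan [17] extended this to every class learnable with uniform noise.

Without knowledge of the partition, we are in a special case of Sloan's malicious misclassification model [19], now usually studied as *Massart noise*. There each example has its own noise rate, at most $\eta$. Diakonikolas, Gouleakis and Tzamos [9] learned halfspaces to error $\eta+\varepsilon$ in this model, and asked which other classes admit non-trivial algorithms. A weak learner for the model can be boosted to the same error [10]. The SQ lower bounds for halfspaces [5, 11, 15] concern errors below $\eta$. They leave open an attractive general theorem, that every SQ learnable class can be learned to small error whenever the hidden noise rates are small.

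We show that no such theorem holds for algorithms based on statistics. Two regions suffice, one of them noise-free, and the rate in the other may be any $N^{-o(1)}$. The error forced on the learner is $1/2-o(1)$. Conversely, every SQ algorithm withstands arbitrary errors at some inverse-polynomial rate [7]. Thus, up to the exponent, SQ learnability gives no more protection against random noise in one hidden region than against an adversary. By [9], our class cannot be efficiently embedded in halfspaces. SQ learnable classes with no low-dimensional embedding were recently exhibited by Patel [16].

In our class, all positive examples avoid a secret set $S$ that is hit by every distribution with enough independence. Any distribution of positive examples therefore has a low-order bias, and such biases reveal the secret. The noise sprinkles a few positive labels over $S$ and thereby restores independence of a much higher order. The difficulty is to find a set $S$ for which a tiny noise rate at *every* point does this.

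Sections 2 and 3 give the models and state the result. In Section 4 we split parity into two functions that are fooled by bounded independence. In Section 5 we use the splitting to build $S$. Section 6 proves the main theorem, and Section 7 discusses its scope.

## 2 PAC, CPCN and SQ Models

Examples lie in $X=\{0,1\}^N$ and labels in $\{\pm1\}$. A target $f$ from a class $\mathcal F$ and a distribution $D$ on $X$ are hidden from the learner. The *error* of a hypothesis $h$ is $\Pr_D[h\ne f]$.

A statistical query is a predicate $\chi(x,\ell)$ together with a tolerance $\tau$. A valid answer is any number within $\tau$ of $\Pr_D[\chi(x,f(x))=1]$. A class is *SQ learnable* if one algorithm reaches error $\varepsilon$ for every $f$ and every $D$, with running time and inverse tolerance polynomial in $N$ and $1/\varepsilon$.

In the CPCN model, the labelled examples are partitioned into regions, and a label in region $i$ is flipped with probability $\eta_i<1/2$. Logarithms are to base 2.

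## 3 Hidden-Partition Classification Noise

We need only the simplest non-uniform case of CPCN.

**Definition 1** *For $Z\subseteq X$ and $\eta<1/2$, a* noisy example *is obtained by drawing $x$ from $D$, labelling it by $f$, and flipping the label with probability $\eta$ if $x\in Z$. A* noisy statistical query *asks for the probability that a noisy example satisfies a predicate. The partition $\{Z,X\setminus Z\}$ is* hidden *if the learner is not given $Z$.*

Two positive results are known.

**Theorem 1 (Decatur [8, 7])** *Suppose $\mathcal F$ is SQ learnable with tolerance $\tau$. Then $\mathcal F$ is efficiently learnable from noisy examples (i) for any $\eta$ bounded away from $1/2$ if $Z$ is given, and (ii) for $\eta\le\tau/2$ if $Z$ is hidden.*

Both algorithms use only noisy statistical queries. Part (ii) holds simply because the noise moves each answer by at most $\eta$. Our main result shows that its inverse-polynomial rate cannot be replaced by any rate $N^{-o(1)}$.

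**Theorem 2** *There are a constant $C$ and a class $\mathcal F$ of polynomial-time computable concepts with the following properties.*

*(i) $\mathcal F$ is SQ learnable.*

*(ii) Let $g\ge2$ be an integer, let $\log N\ge g^C$, and let $N^{-1/g^C}\le\eta<1/2$. Then there are a distribution $D$, uniform on a subcube, and a family of pairs $(f,Z)$ with $f\in\mathcal F$, for which the following holds. Consider any randomized algorithm that knows $D$ and $\eta$ and makes at most $N^g$ noisy statistical queries of tolerance at least $N^{-g}$. Its queries can be validly answered so that, with probability at least $1-N^{-g}$ over its coins and a uniformly chosen pair, its hypothesis satisfies*

$$\Pr[h(x)\ne\text{noisy label}]\ge\tfrac12-N^{-g},\qquad \Pr_D[h\ne f]\ge\tfrac12-N^{-g}-N^{-1/g^C}.$$

If $\eta=N^{-o(1)}$, then (ii) applies to every fixed $g$ once $N$ is large. So no polynomial algorithm of this kind reaches error $0.49$, or has an inverse-polynomial advantage on the noisy labels. Taking $g$ near $(\log N)^{1/(2C)}$ gives a bound of $N^{(\log N)^{\Omega(1)}}$ at noise rate $2^{-\sqrt{\log N}}$.

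## 4 Splitting Parity

A *character* is a product of $\pm1$ input bits. Expectations are uniform unless stated otherwise. We write $\|q\|$ for the sum of the absolute values of the Fourier coefficients of $q$.

**Definition 2** *An* envelope *for $f$ is a pair of real functions $(q,e)$ with $|f-q|\le e$ at every point. Its* degree *is $\max(\deg q,\deg e)$, its* error *is $\mathbb E e$, and its* weight *is $\|q\|+\|e\|$.*

All stated degrees, errors and weights are upper bounds. The functions $q\pm e$ are the sandwiching polynomials of Bazzi [2]. An envelope of degree $d$ and error $\varepsilon$ shows that every $d$-wise independent distribution preserves $\mathbb Ef$ to within $2\varepsilon$.

**Theorem 3** *For all $\delta,\varepsilon\in(0,1/2]$ there are an integer $n$ with $1/\delta\le n\le\delta^{-O(1)}\log(1/\varepsilon)$ and functions $F,G:\{\pm1\}^n\to\{\pm1\}$ of mean zero such that $FG$ is the parity of all $n$ bits, and each of $F,G$ has an envelope of degree $\delta n$ and error $\varepsilon$. Both functions are computable in time polynomial in $n$.*

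We begin with three tools. Composition of sandwiching polynomials appears in [3], and the truncation in Lemma 2 is in the spirit of Sherstov's robust polynomials [18].

**Lemma 1** *Let $Y$ be a sum of independent indicators with $\mathbb EY\le\mu$, where $\mu$ is a positive integer. Then $(-1)^Y$ has an envelope of error $e^{-\mu}$ and of degree $8\mu$ in the indicators.*

**Proof:** Let $L=8\mu$. Taylor's theorem for $(1+x)^Y$ on $[-2,0]$ gives

$$\Big|(-1)^Y-\sum_{s<L}(-2)^s\tbinom Ys\Big|\le2^L\tbinom YL .$$

The right side has mean at most $(2\mu)^L/L!\le(e/4)^{8\mu}\le e^{-\mu}$. □

**Lemma 2** *Let $f_1,\dots,f_s$ be $\pm1$-valued functions on disjoint blocks of $b$ bits. Suppose $f_j$ has an envelope of degree $d_j$ and error $\varepsilon\le1$. For every integer $r\ge0$, the product $\prod_jf_j$ has an envelope of degree $\sum_jd_j+rb$, error $3^s\varepsilon^{r+1}$ and weight $2^{(b+2)s}$.*

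**Proof:** Let $(q_j,e_j)$ be the given envelopes, and put

$$q=\sum_{|A|\le r}\prod_{j\in A}(f_j-q_j)\prod_{j\notin A}q_j,\qquad e=\sum_{|A|>r}\prod_{j\in A}e_j\prod_{j\notin A}(1+e_j).$$

The first sum, if extended to all $A\subseteq[s]$, equals $\prod_jf_j$. Since $|q_j|\le1+e_j$, the omitted terms are bounded by $e$. The degree bound is immediate, and independence gives $\mathbb Ee\le\varepsilon^{r+1}\sum_A2^{s-|A|}=3^s\varepsilon^{r+1}$.

Each factor has mean absolute value at most 2, and hence $\|\cdot\|\le2^{b+1}$. There are $2^s$ terms in all, which gives the weight. □

**Lemma 3** *Let $(Q,E)$ be an envelope of weight $W$ for $F$, and let $z$ be any map into the domain of $F$. Suppose that for each character $\chi$ occurring in $Q$ or $E$, the function $\chi\circ z$ has an envelope of degree $d$, error $\varepsilon'$ and weight $W'$. Then $F\circ z$ has an envelope of degree $d$, error $\mathbb E[E\circ z]+2W\varepsilon'$ and weight $WW'$.*

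**Proof:** Let $(q_\chi,e_\chi)$ be the given envelopes. Take

$$q=\sum_\chi\hat Q(\chi)q_\chi,\qquad e=\sum_\chi\hat E(\chi)q_\chi+\sum_\chi\big(|\hat E(\chi)|+|\hat Q(\chi)|\big)e_\chi .$$

Then $|F\circ z-q|\le E\circ z+\sum_\chi|\hat Q(\chi)|e_\chi\le e$. The bounds on error and weight follow term by term. □

The obvious way to split the parity of $b$ bits gives two factors whose degrees add up to $b$. The next lemma saves a small constant fraction. It uses rare events to cancel the highest-degree terms.

**Lemma 4** *There is a constant $\gamma>0$ such that for every positive integer $\mu$ there are $b$ and functions $R,R':\{\pm1\}^b\to\{\pm1\}$ with the following properties. The product $RR'$ is the parity of all $b$ bits. The pair $(R,R')$ is uniform on $\{\pm1\}^2$. The two functions have envelopes of error $e^{-\mu}$ and degrees $b_1,b_2$ with $b_1+b_2=(1-\gamma)b$.*

**Proof:** Let $p=2^{-20}$, $m=\mu/p$ and $b=40m$. Divide the first half of the bits into $m$ groups of 20. Let $I_j$ indicate that all bits of group $j$ equal $-1$, and let $R_0=\prod_j(1-2I_j)$. Let $R$ be $R_0$ times the last bit. Let $R'=\chi'R_0$, where $\chi'$ is the parity of all bits but the last. Each of $R$, $R'$ and $RR'$ has mean zero, so the pair is uniform.

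By Lemma 1, $R$ has an envelope of error $e^{-\mu}$ and degree $b_1=161\mu$.

For $R'$, define

$$\Phi_\theta=\prod_j\big(1+\theta(I_j/p-1)\big).$$

For $\theta\in[0,1]$ this function is nonnegative with mean 1. Its coefficient of $\theta^s$ contains only characters of degree at least $s$. Moreover $R_0=(1-2p)^m\Phi_{\theta_*}$, where $\theta_*=-2p/(1-2p)$.

Let $\kappa=256\mu$. Let $\theta_0,\dots,\theta_\kappa$ be the extremal points of the Chebyshev polynomial $T_\kappa$, moved to $[0,1]$. Lagrange interpolation gives numbers $c_i$ with $\sum_ic_i\theta_i^s=\theta_*^s$ for all $s\le\kappa$. Since $\theta_*<0$, their signs alternate, so

$$\sum_i|c_i|=T_\kappa(1+2|\theta_*|)\le e^{2\kappa\sqrt{|\theta_*|}}\le e^{4\kappa\sqrt p}=e^{\mu}.$$

Put

$$q=\chi'\cdot\Big(R_0-(1-2p)^m\sum_ic_i\Phi_{\theta_i}\Big),\qquad e=(1-2p)^m\sum_i|c_i|\Phi_{\theta_i}.$$

Then $|R'-q|\le e$, and the error is at most $e^{-2\mu}e^{\mu}$. The bracket depends only on the first half of the bits and has no character of degree at most $\kappa$. Hence $\deg q\le b-\kappa$. Also $\deg e\le b/2$. So we may take $b_2=b-256\mu$ and $\gamma=95p/40$. □

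**Proof of Theorem 3:** We repeat the saving of Lemma 4 along an expander. We use the following standard fact (see [13]). There is a constant $\Delta$ such that for every $m$ one can efficiently construct a $\Delta$-regular bipartite multigraph with $m$ vertices on each side, in which any left set $A$ and right set $B$ are joined by

$$\mathrm{edges}(A,B)\le\Delta|A||B|/m+(\Delta/4)\sqrt{|A||B|}\tag{1}$$

edges. Fix $R,R'$ from Lemma 4, with $\mu$ a large constant chosen below.

Suppose $F,G$ are Boolean functions of mean zero whose product is the parity of $m$ bits. Suppose both have envelopes of degree $d$, error $\varepsilon_0\le1$ and weight $2^{10d}$, where $1\le d\le m/2$.

Place a block of $b$ fresh bits on each edge of the graph. For a left vertex $i$, let $z_i$ be the product of $R$ over its edges. For a right vertex $i$, let $z'_i$ be the product of $R'$ over its edges. Then $(z,z')$ is uniform. Define

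$$F^+=F(z)F(z'),\qquad G^+=G(z)G(z').$$

These functions have mean zero. Their product contains $RR'$ once for each edge, so it is the parity of all $m^+=\Delta bm$ bits.

Let $(Q,E)$ be the envelope of $F$. As a function of $(z,z')$, $F^+$ has the envelope

$$\big(Q(z)Q(z'),\ E(z)+E(z')+E(z)E(z')\big),$$

of error $3\varepsilon_0$ and weight $2^{22d}$. Its characters have the form $\prod_{i\in A}z_i\prod_{i\in B}z'_i$ with $|A|,|B|\le d$.

Such a character is a product over at most $2\Delta d$ edges. An edge contributes $R$ if it meets only $A$, and $R'$ if it meets only $B$. If it meets both, it contributes a parity of degree $b$. By (1), at most $\frac34\Delta d$ edges meet both. The degrees of the factors' envelopes therefore sum to at most

$$\Delta d(b_1+b_2)+\tfrac34\Delta d(b-b_1-b_2)=(1-\gamma/4)\Delta bd .$$

Apply Lemma 2 with $r=\lfloor\gamma\Delta d/8\rfloor$. The character has an envelope of degree $d^+=(1-\gamma/8)\Delta bd$, error $9^{\Delta d}e^{-\mu\gamma\Delta d/8}$ and weight $2^{4\Delta bd}$.

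By Lemma 3, $F^+$ has an envelope of degree $d^+$, weight $2^{22d+4\Delta bd}\le2^{10d^+}$, and error

$$3\varepsilon_0+2\cdot2^{22d}\,9^{\Delta d}e^{-\mu\gamma\Delta d/8}\le3\varepsilon_0+2^{-d}.$$

The last inequality holds for a large enough constant $\mu$, because $\gamma$ and $\Delta$ do not depend on $\mu$. The same argument applies to $G^+$. Thus one step multiplies $d/m$ by $1-\gamma/8$ and multiplies $m$ by a constant.

Let $J=\lceil(8/\gamma)\ln(1/\delta)\rceil$ and $d_0=2J+\lceil\log(1/\varepsilon)\rceil$. Start with the parities of the two halves of $2d_0$ bits, and take $J$ steps. The error never exceeds $3^J2^{-d_0}\le\varepsilon$. The final number of bits is $n=2d_0(\Delta b)^J$, and the final degree bound lies between 1 and $\delta n$. □

## 5 A Set That Bounded Independence Must Hit

We now work on $\Omega=(\{\pm1\}^w)^P$. A point has $P$ *positions*, each holding a $w$-bit *symbol*. A character *touches* a position if it contains one of that position's bits. On $\Omega$, degree counts touched positions.

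**Theorem 4** *For each integer $g\ge2$ there are integers $t_0,w\le g^{O(1)}$ such that the following holds for every positive multiple $t$ of $t_0$. There are integers $P,k,d,r$ with $k=24gd$ and $d\ge t$. Each equals $t$ times a factor that depends only on $g$ and lies between $g^{-O(1)}$ and $g^{O(1)}$. There are also a set $S\subseteq\Omega$ and a function $\Psi:\Omega\to[-1,1]$, computable in time $2^{O(t)}(wP)^{O(1)}$, such that:*

*(a) Every character occurring in $\Psi$ touches at least $k$ positions.*

*(b) On $S$ we have $\Psi\le-1+2\eta_0$, where $\eta_0=e^{-t/800}$.*

*(c) Let $\nu$ be a distribution on $\Omega\setminus S$ whose symbols are constant on a set $J$ of fewer than $k$ positions. Then $|\mathbb E_\nu\chi|\ge\beta:=2^{-2wP}$ for some character $\chi$ that touches more than $r$ and at most $d$ positions, none of them in $J$.*

The theorem would be false with $\eta_0=0$, since the density $1+\Psi$ would then violate (c). This is how a tiny amount of noise can matter so much.

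**Proof:** Let $\delta=1/(54000\cdot24g)$. Take $n,F,G$ from Theorem 3 with error $2^{-20/\delta}$. Put

$$\lambda=2000n,\qquad w=\lceil\log n\rceil,\qquad k=\lambda nt/2000,\qquad d=27\lambda\delta nt .$$

*The construction.* The *fair sign* of a symbol is its first bit. Its *rare sign* is $-1$ if all its bits are $-1$, and $+1$ otherwise. We form $3nt$ *derived bits* from disjoint sets of positions. Each is the product of the fair signs of $\lambda$ positions and the rare signs of $2^w\lambda$ further positions. Thus $P=3nt\lambda(1+2^w)$. The fair signs will give (a), and the rare signs will protect (c) against the fixing of $J$.

At most $(eP2^w/r)^r$ characters touch $r$ or fewer positions. Choose $r=t/r_0$, with $100\le r_0\le g^{O(1)}$ an integer for which this number is at most $2^t$. Let $t_0=r_0/\delta$.

Arrange the derived bits in $t$ *triples*, each made of three $n$-bit blocks $z^{12},z^{13},z^{23}$. For each triple define

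$$h_1=F(z^{12})F(z^{13}),\qquad h_2=G(z^{12})F(z^{23}),\qquad h_3=G(z^{13})G(z^{23}).$$

Call the triple *marked* if $h_1+h_2+h_3=1$. Let $S$ be the set of points with at most $t/50$ marked triples. For each triple also define

$$\psi=-\tfrac18(h_1h_2+h_1h_3+h_2h_3+2h_1h_2h_3).$$

When $0,1,2,3$ of the $h_i$ are negative, $\psi$ equals $-\frac58,\frac38,-\frac18,-\frac18$ respectively. So $\psi=\frac38$ on marked triples and $\psi\le-\frac18$ on the others.

Each term of $\psi$ is the full parity of one block times a function of the other two blocks. Hence every character of $\psi$ touches at least $\lambda n$ positions.

*Combining the triples.* Let $\mathcal T=\{y\in\{\pm1\}^t:\sum_jy_j\le-t/20\}$. By Hoeffding's inequality it has measure at most $e^{-t/800}$. We claim that some $\Lambda:\{\pm1\}^t\to[-1,1]$ equals $-1$ on $\mathcal T$ and is orthogonal to all polynomials of degree at most $t/2000$. The argument is of the kind used in [6].

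Such a polynomial $\phi$ satisfies $\|\phi\|_2\le e^{t/2000}\|\phi\|_1$ by hypercontractivity [21, Theorem 9.22]. By Cauchy–Schwarz,

$$\mathbb E[|\phi|1_{\mathcal T}]\le e^{-t/8000}\|\phi\|_1\le\tfrac12\|\phi\|_1 .$$

Hence $|\mathbb E[\phi1_{\mathcal T}]|\le\mathbb E[|\phi|1_{\mathcal T^c}]$. By the Hahn–Banach theorem there is $\Lambda:\mathcal T^c\to[-1,1]$ with $\mathbb E[\phi\Lambda1_{\mathcal T^c}]=\mathbb E[\phi1_{\mathcal T}]$ for all such $\phi$. Extending it by $-1$ proves the claim. Linear programming finds such a $\Lambda$ in time $2^{O(t)}$.

Given a point of $\Omega$, let $y_1,\dots,y_t$ be independent signs whose means $\psi_1,\dots,\psi_t$ are the values of $\psi$ on its triples. Define

$$\Psi=\mathbb E_y\Lambda(y)=\sum_{|A|>t/2000}\hat\Lambda(A)\prod_{j\in A}\psi_j .$$

This expansion gives (a). On $S$ we have $\sum_j\psi_j\le-t/8+t/100<-t/10$. Hoeffding's inequality gives $\Pr[y\notin\mathcal T]\le e^{-t/800}$, which is (b).

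*Proof of (c).* Call a triple *spoiled* if at least $2^{w-1}\lambda$ of its positions lie in $J$. At most $2k/(2^w\lambda)\le t/1000$ triples are spoiled. Let $V$ be the set of the others. Every point in the support of $\nu$ has more than $t/100$ marked triples in $V$.

Write $\xi_j$ for the value of $h_1+h_2+h_3$ on triple $j$, and expand

$$1=\sum_{A\subseteq V}\ \prod_{j\in A}\xi_j\prod_{j\in V\setminus A}(1-\xi_j).$$

On the support of $\nu$, the terms with $|A|\le t/100$ vanish. The rest expand into at most $7^t$ signed products. Each product contains one function $h_i$ from each of more than $t/100$ triples of $V$. One of these products, $H$, therefore satisfies

$$|\mathbb E_\nu H|\ge7^{-t}.\tag{2}$$

Note that $H$ is a product of copies of $F$ and $G$ on more than $t/50$ and at most $2t$ distinct blocks.

From now on, fix the symbols in $J$ as in $\nu$. Means and Fourier coefficients refer to uniform symbols in the other positions. The derived bits of the triples in $V$ are independent. Each retains at least $2^{w-1}\lambda$ free rare signs, so its mean is at most $e^{-\lambda}$ in absolute value.

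We first bound the short Fourier coefficients of $H$. Each of its block factors has mean at most $ne^{-\lambda}\le e^{-\lambda/2}$ in absolute value. A character touching at most $r$ positions misses at least $t/100$ of these blocks. For such a character,

$$|\hat H(\chi)|\le e^{-\lambda t/200}\le2^{-14t}.\tag{3}$$

We next find an envelope for $H$. Apply Lemma 2 with truncation parameter $\delta t$. As a function of uniform derived bits, $H$ has an envelope $(Q,E)$ of degree $3\delta nt$, error $9^t2^{-20t}$ and weight $2^{4nt}$. The actual distribution of these bits has density at most $(1+e^{-\lambda})^{2nt}\le2^t$. Under it, $E$ has mean at most $2^{-15t}$.

Let $\mu=3\lambda\delta nt\ge3\lambda t$. Up to sign, a product of at most $3\delta nt$ derived bits is a character on at most $\mu$ positions times $(-1)^Y$. Here $Y$ counts the negative free rare signs, and $\mathbb EY\le\mu$. By Lemma 1, this product has an envelope of degree $9\mu=d$ and error $e^{-\mu}$. By Lemma 3, $H$ has an envelope $(q,e)$ on the free positions, of degree $d$ and error

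$$2^{-15t}+2\cdot2^{4nt}e^{-3\lambda t}\le2^{-14t}.$$

By (2),

$$7^{-t}\le|\mathbb E_\nu q|+\mathbb E_\nu e\le\sum_\chi\big(|\hat q(\chi)|+|\hat e(\chi)|\big)\,|\mathbb E_\nu\chi| .$$

Both $|\hat q(\chi)-\hat H(\chi)|$ and $|\hat e(\chi)|$ are at most $\mathbb Ee$. By (3), the characters touching at most $r$ positions contribute at most $2^t\cdot3\cdot2^{-14t}\le7^{-t}/2$.

There are at most $2^{wP}$ other characters in the sum. Each touches at most $d$ positions and has $|\hat q|+|\hat e|\le3$. One of them has $|\mathbb E_\nu\chi|\ge7^{-t}2^{-wP}/6\ge\beta$. □

## 6 SQ Learning Without Tolerance to Hidden Noise

This section proves Theorem 2. Planting a function without low-degree terms on secret coordinates is a standard source of SQ lower bounds [4, 6, 12]. The additional task here is to keep the class efficiently learnable under every distribution.

### 6.1 The concept class

Fix $g$ and $t$, and take the objects of Theorem 4. For an integer $m$ chosen below, put

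$$M=2^m,\qquad A=M^{k/2},\qquad U=\{0,1\}^{2km},$$

so that $|U|=A^4$. Also put

$$s=48gm+1,\qquad B=16\beta^{-2}4^ds^{wd},\qquad K_0=(2md+2)B,\qquad K=4K_0/\beta .$$

A *seed* $\sigma$ consists of three independently chosen parts.

1. A uniformly random linear map $\mathbb F_M^{k/2}\to\mathbb F_M^P$. Its $A$ inputs are called *keys*, and $a_i$ denotes coordinate $i$ of the image of key $a$.
2. A table of symbols $T(u,i,v)$, for $u\in U$, $i\in[P]$ and $v\in\mathbb F_M$. Its rows, indexed by $u$, are uniform and $K_0$-wise independent.
3. Numbers $\rho(u,a)$ that are 4-wise independent and uniform on the multiples of $1/|U|$ in $[0,1)$.

Parts 2 and 3 are stored in the usual way, as random polynomials over finite fields. A seed and an index $u$ together take $O(K_0(PMw+km)+Pkm)$ bits.

Consider this length and the numbers $2^{wP}$, $K$ and $(B2^{wd})^{\lceil k/r\rceil+1}$. Each has logarithm at most $m+t\,g^{O(1)}\log m$. Since $d\ge t$, we can choose $m=g^{O(1)}$, independent of $t$, so that all four are at most $M^d$.

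Given $N$, let $t$ be the largest multiple of $t_0$ with $M^d\le N$. If $C$ is large enough and $\log N\ge g^C$, then $t$ is positive and

$$\sqrt N\le M^d\le N,\qquad\eta_0\le N^{-1/g^C}.\tag{4}$$

A *table character* consists of a nonconstant character $\chi$ of $\Omega$ touching at most $d$ positions, and a value $v_i\in\mathbb F_M$ for each touched position. Its value at $u$ is $\chi$ applied to the symbols $T(u,i,v_i)$. There are at most $2^{wP}M^d\le M^{2d}$ table characters. They are distinct parities of at most $wd$ bits of a row.

Call a seed *good* if it has two properties.

- **(G1)** Any two distinct keys agree in fewer than $k$ positions.
- **(G2)** Under any distribution on $U$ with all probabilities at most $1/K$, fewer than $B$ table characters have mean at least $\beta/2$ in absolute value.

**Lemma 5** *A random seed is good with probability at least $1/2$.*

**Proof:** A union bound over nonzero keys and sets of $k$ positions shows that (G1) fails with probability at most $A2^PM^{-k}\le M^{d-k/2}\le1/4$.

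Let $\phi$ be an average of $B$ distinct table characters, with arbitrary signs. On a uniform row, $\|\phi\|_2=B^{-1/2}$. Hypercontractivity [21, Theorem 9.21] gives

$$\|\phi\|_s\le s^{wd/2}B^{-1/2}=2^{-d}\beta/4 .$$

By Markov's inequality, $\Pr[\phi\ge\beta/4]\le2^{-ds}\le1/(2|U|)$. So the probability that $\phi\ge\beta/4$ on at least $K_0$ rows is at most $2^{-K_0}$. There are at most $2^{(2md+1)B}$ choices of $\phi$. With probability at least $1-2^{-B}$, none of them has that many such rows.

If (G2) fails, some $\phi$ has mean at least $\beta/2$ under a distribution with all probabilities at most $1/K$. The rows with $\phi\ge\beta/4$ then have mass at least $\beta/4$, so there are at least $K_0$ of them. □

For a key $a$, define

$$x_a(u)=\big(T(u,i,a_i)\big)_{i\in[P]}\in\Omega,\qquad p_a(u)=\frac{1+\Psi(x_a(u))}2 .$$

Read an example as a seed $\sigma'$, an index $u$, and irrelevant padding. Define $f_{\sigma,a}$ to be $+1$ exactly when

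$$\sigma'=\sigma,\qquad x_a(u)\notin S,\qquad\rho(u,a)<p_a(u).$$

The class $\mathcal F$ consists of all $f_{\sigma,a}$ with $\sigma$ good, for all $g\ge2$ with $g^C\le\log N$. These concepts are computable in time $N^{O(1)}$, with an exponent independent of $g$.

### 6.2 Learning without noise

**Proof of Theorem 2(i):** First estimate $\Pr_D[f=+1]$ to within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, output the constant $-1$. Otherwise the positive examples have mass at least $\varepsilon/2$.

We build a polynomial list of hypotheses, one of which has error at most $\varepsilon/2$. Estimating all their errors to within $\varepsilon/4$ and taking the best then finishes the proof. The list is built for each possible $g$, and we analyze the correct one. Let the target be $f_{\sigma,a}$.

*The seed.* All positive examples carry $\sigma$, so one query per bit recovers it. Let $\nu$ be the distribution of $u$ on positive examples.

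*Heavy indices.* Let $\theta=\varepsilon/(2KN)$. Extend prefixes of $u$ one bit at a time. Estimate their $\nu$-probabilities to within $\theta/4$, and keep those whose estimate is at least $3\theta/4$. At most $2/\theta$ survive at each length.

The final list $L$ contains every $u$ with $\nu(u)\ge\theta$, and only indices of positive examples. Add the hypothesis that is positive exactly when $\sigma'=\sigma$ and $u\in L$. Its error is at most $\nu(U\setminus L)$. We may therefore assume that $\nu(U\setminus L)>\varepsilon/2$. Let $\nu'$ be $\nu$ conditioned on $u\notin L$.

*The key.* We search a tree. A node consists of a set $J$ of positions, with a value $v_i$ and a symbol $\omega_i$ for each $i\in J$. Its *event* is that $T(u,i,v_i)=\omega_i$ for all $i\in J$. The root has $J=\emptyset$.

At a node with $|J|<k$, estimate the means of all table characters to within $\beta/4$, under $\nu'$ conditioned on the node's event. Use a tolerance that achieves this whenever the event has $\nu'$-probability at least $1/N$. Select the table characters that touch more than $r$ positions, avoid $J$, and have estimate at least $3\beta/4$ in absolute value.

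If $B$ or more are selected, abandon the node. Otherwise create a child for each selected character and each assignment of symbols to its positions. The child adjoins these positions, values and symbols to the node.

At a node with $|J|\ge k$, solve the linear system $a'_i=v_i$ for $i\in J$. If it has a solution $a'$, add $f_{\sigma,a'}$ to the list.

The tree has depth at most $\lceil k/r\rceil$ and branching at most $B2^{wd}$, so it has at most $N$ nodes. Each makes $O(N^2)$ queries of tolerance $\Omega(\varepsilon^2\beta/N)$. The whole procedure is therefore polynomial.

Call a node *correct* if $v_i=a_i$ for all $i\in J$ and its event has $\nu'$-probability at least $2^{-w|J|}$. This bound is at least $1/N$. The root is correct.

Consider a correct node with $|J|<k$. Its conditional distribution has all probabilities at most $2N\theta/\varepsilon=1/K$. By (G2), the node is not abandoned. Under the same distribution, $x_a(u)$ avoids $S$ and is constant on $J$. By Theorem 4(c), some table character with values $v_i=a_i$ is selected. Its most likely assignment of symbols gives a correct child.

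The tree thus contains a correct node with $|J|\ge k$. By (G1), that node adds the target itself to the list. □

### 6.3 The lower bound

**Proof of Theorem 2(ii):** By (4), $\eta\ge\eta_0$. Choose a random seed $\sigma$, and let $D$ be uniform on the examples with $\sigma'=\sigma$.

For each key $a$, choose a random region $Z_a$ as follows. Each index $u$ with $x_a(u)\in S$ is placed in $Z_a$ independently with probability $p_a(u)/\eta$. This is at most 1 by Theorem 4(b). All examples in $Z_a$ are negative.

Let $\bar f_a(u)$ be the mean of the noisy label for the pair $(f_{\sigma,a},Z_a)$. Thus $\bar f_a=f_{\sigma,a}+2\eta1_{Z_a}$ on the support of $D$. Put $\tau=A^{-1/4}$. We claim that for some good seed and some choice of regions, all distinct keys $a,a'$ satisfy

$$|\mathbb E_D[\bar f_a\bar f_{a'}]|\le\tau^2/2,\qquad\mathbb E_D|f_{\sigma,a}-\bar f_a|\le2\eta_0+\tau .\tag{5}$$

Fix a linear map satisfying (G1), and an index $u$. Given the table, $\bar f_a(u)$ and $\bar f_{a'}(u)$ are independent. The conditional mean of $\bar f_a(u)$ is exactly $\Psi(x_a(u))$ if $x_a(u)\in S$, and is within $2/|U|$ of it otherwise.

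By Theorem 4(a) and (G1), the functions $\Psi(x_a(u))$ and $\Psi(x_{a'}(u))$ of row $u$ have no character in common. They are therefore orthogonal, and $\bar f_a(u)\bar f_{a'}(u)$ has mean at most $4/|U|\le\tau^2/4$ in absolute value. Also, $2\eta1_{Z_a}(u)$ has mean at most $2\eta_0$.

These variables are bounded by 1 and pairwise independent as $u$ varies. By Chebyshev's inequality, each average over $U$ deviates from its mean by more than $\tau^2/4$ with probability at most $16A/|U|$. There are at most $A^2$ averages, so the total failure probability is at most $16/A<1/2$. Together with Lemma 5, this proves (5).

The rest is the correlation argument of [4]. Suppose $|\phi|\le1$, and let $j$ be the number of keys with $|\mathbb E_D[\phi\bar f_a]|>\tau$. Cauchy–Schwarz, applied to the signed sum of these $\bar f_a$, gives

$$(j\tau)^2\le j+j^2\tau^2/2 .$$

Hence $j\le2/\tau^2$.

Write a query as $\chi(x,\ell)=\chi_0(x)+\ell\chi_1(x)$. Its true value is $\mathbb E_D\chi_0+\mathbb E_D[\chi_1\bar f_a]$. Answer $\mathbb E_D\chi_0$ whenever this is valid, and give the true value otherwise.

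By (4), $1/\tau=M^{3gd}\ge N^{3g/2}$. Fix the algorithm's coins, and consider the run in which every answer is $\mathbb E_D\chi_0$. It produces at most $1/\tau$ functions $\chi_1$ and a hypothesis $h$, none of which depends on the key. The fraction of keys having absolute correlation above $\tau$ with any of them is at most

$$\frac{(1/\tau+1)(2/\tau^2)}A\le4\tau\le N^{-g}.$$

For every other key, this is the actual run. Its hypothesis disagrees with the noisy label with probability $(1-\mathbb E_D[h\bar f_a])/2\ge(1-\tau)/2$. By (5), it disagrees with $f_{\sigma,a}$ with probability at least $1/2-\tau-\eta_0$. Now (4) gives the stated bounds. □

## 7 Noisy Decision Tree Induction and Other Simulations

Decatur [8] proposed repairing decision tree algorithms by correcting their statistics, guessing the unknown noise parameters, and choosing among the resulting trees by validation. Each of these steps is a noisy statistical query or a computation on the answers. Theorem 2 therefore applies to the whole method, whatever the splitting criterion or base learner. No polynomial search procedure of this kind can replace his list of candidate partitions for all SQ learnable classes, even with two regions and known, vanishing rates. Nor can a general SQ simulation supply the weak learner required for Massart boosting [10].

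The result has two limitations. It does not cover algorithms that use individual examples in ways that statistics cannot simulate, and the class was constructed for the purpose. Two quantitative questions also remain. We do not know whether the lower bound can be made exponential. And at a fixed small exponent $\alpha$, the rate $N^{-\alpha}$ gives a lower bound of $N^{(1/\alpha)^{\Omega(1)}}$; we do not know whether every SQ learnable class is weakly learnable at that rate with some polynomial cost depending on $\alpha$.
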